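# Bayesian Estimators That Elect Condorcet Winners Are Blind Near Three-Way Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a Bayesian estimator (BE) must give up in order to satisfy *Condorcet criterion*, for arbitrary ranking models, priors, and loss functions. Suppose that a BE elects every alternative that wins all of its head-to-head competitions by at least $K$ votes. We prove that its framework cannot discriminate among three tied leaders at any ground truth within Kullback–Leibler divergence $\Omega(1/K^2)$ of the tie. In particular, a framework that discriminates between alternatives arbitrarily close to impartial culture rejects Condorcet winners with arbitrarily large margins. We also construct BEs which show that three-way ties are the only obstruction and that the rate $1/K^2$ is optimal. The main tool is a Liouville theorem for vector-valued harmonic functions on $\mathbb Z^3$.

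## 1 Introduction

Condorcet [5] left two prescriptions for voting. One is statistical: treat the votes as noisy evidence and choose what the evidence favors. The other is axiomatic: choose the alternative that beats all others by majority. As Young [15] explains, they conflict in Condorcet's own model. When voters are barely better than random, the alternative most likely to be best is the Borda winner.

One may hope that a better model or loss function removes the conflict. Xia [14] found the exact noise levels at which several Bayesian estimators stop satisfying Condorcet criterion, and asked how fair Bayesian estimators can be designed in general. All of his examples fail once the noise is high enough. This leads to two questions.

**Q1.** Can some model, prior, and loss function reconcile the two prescriptions when voters may be nearly random?

**Q2.** Which ground truths can a Bayesian estimator take into account while electing Condorcet winners?

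**Our Contributions.** We answer both questions, with no restriction on the parameter space. A rule is *$K$-Condorcet* if it elects every alternative that beats each other alternative by at least $K$ votes. Informally, a distribution over rankings is *relevant* for a pair of alternatives if, arbitrarily close to it, the framework assigns them different losses. A *three-way tie* is a distribution with at least three weak Condorcet winners.

Our main theorem (Theorem 2) says that for a $K$-Condorcet BE, every distribution relevant for $a$ and $b$ has divergence $\Omega(1/K^2)$ from every full-support three-way tie involving $a$ and $b$. Impartial culture is such a tie, and there the constant is absolute. So the answer to Q1 is negative, even if Condorcet winners with small margins are exempted.

Conversely, we design $K$-Condorcet BEs for which everything is relevant except near three-way ties (Theorem 3). This answers Q2: a full-support distribution is relevant for $a$ and $b$ in some $K$-Condorcet BE, for some $K$, if and only if it is not a three-way tie involving them (Theorem 4). Table 1 collects the results.

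| Model, prior, and loss | Condorcet | $K$-Condorcet |
|---|---|---|
| Arbitrary | Only if blind within divergence $\Omega(1)$ of three-way ties (Thm. 2) | Only if blind within divergence $\Omega(1/K^2)$ (Thm. 2) |
| Any for which impartial culture is relevant | N (Cor. 1) | N for all $K$ (Cor. 1) |
| Any with $\pi_\theta(V)\ge\varphi\,\pi_\theta(V')$ throughout | N if $\varphi>\varphi_0$ (Cor. 2) | Y/N |
| $\mathcal F_\varepsilon$ (Def. 3) | Y if $\frac{1+2\varepsilon}{1-2\varepsilon}\ge m^2$ (Thm. 3) | Y if $\varepsilon\ge\frac{\ln m}{2K}$ (Thm. 3) |

Table 1: Main results for $m\ge3$ alternatives. The constant $\varphi_0<1$ is absolute. "Y/N" means that it depends on the framework.

**Related Work and Discussions.** Earlier results on this conflict concern particular models. Procaccia et al. [12] extended Young's high-noise analysis to a class that includes Mallows' model. Azari Soufiani et al. [2] introduced the decision-theoretic framework that we use and showed that two of its estimators can violate Condorcet criterion. Elkind and Shah [8] studied a related estimator.

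The closest work is that of Xia [14], who proved that no BE with finitely many parameters satisfies *strict* Condorcet criterion. That axiom prescribes the outcome at tied profiles, and his proof rests on those ties. The ordinary criterion is satisfied by some BEs, and we know of no earlier general restriction on them. Conitzer and Sandholm [6] and Pivato [11] asked which voting rules have a statistical interpretation.

The high-noise arguments in [12, 15] fix a profile and let the noise grow. No fixed set of profiles works for all models (Proposition 1), so we study the growth of expected losses over all profiles. We borrow several ideas from analysis: Harnack's inequality on graphs [7], the division method of Ehrenpreis and Malgrange [9], a corner argument in the spirit of Serrin [13], and averaging over translations, which is familiar from Choquet–Deny theory [4]. Buhovsky et al. [3] proved a Liouville theorem for functions bounded on most of $\mathbb Z^2$ and showed that it fails in $\mathbb Z^3$. Ours uses the particular shape of the set of profiles without a Condorcet winner.

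## 2 Preliminaries

There are $m\ge3$ alternatives, forming a set $\mathcal A$. A *profile* $P$ is a finite multiset of linear orders over $\mathcal A$. The *margin* $w_P(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. A *voting rule* $r$ assigns a non-empty set of winners to each profile. It satisfies *Condorcet criterion* if $r(P)=\{a\}$ whenever $w_P(a,b)>0$ for all $b\ne a$.

**Definition 1.** *Let $K\ge1$ be an integer. A rule $r$ is* $K$-Condorcet *if $a\in r(P)$ whenever $w_P(a,b)\ge K$ for all $b\neq a$.*

This is weaker than Condorcet criterion even for $K=1$, because co-winners are allowed.

Let $\Pi$ be the simplex of probability distributions over linear orders. For $\pi\in\Pi$ write $\pi(P)=\prod_{V\in P}\pi(V)$. The uniform distribution $\pi_{\rm IC}$ is *impartial culture*. We write $\mathrm{KL}(p\|\pi)=\sum_Vp(V)\ln(p(V)/\pi(V))$.

An alternative $a$ is a *weak Condorcet winner* of $p\in\Pi$ if $p(a\succ b)\ge\frac12$ for all $b\ne a$. Let $T_{ab}$ be the set of distributions whose weak Condorcet winners include $a$, $b$, and at least one more alternative.

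A *framework* $\mathcal F$ consists of a parameter space $\Theta$ with a prior $\mu$, a measurable map $\theta\mapsto\pi_\theta\in\Pi$, and a loss function $L(\theta,a)$ that is integrable for each $a$. Votes are i.i.d. given $\theta$. The *Bayesian estimator* minimizes posterior expected loss:
$$\mathrm{BE}_{\mathcal F}(P)=\arg\min_{a}\int\pi_\theta(P)L(\theta,a)\,d\mu(\theta).$$
Finite $\Theta$ with uniform $\mu$ is the setting defined in [14]. It matters that each $\pi_\theta$ sums to one over linear orders; models normalized over intransitive votes as well are not covered.

Define finite signed measures on $\Pi$ by $\nu_a(E)=-\int_{\{\pi_\theta\in E\}}L(\theta,a)\,d\mu$. The BE maximizes $\int\pi(P)\,d\nu_a(\pi)$.

**Definition 2.** *A distribution is* relevant *for $a$ and $b$ if it lies in the support $\mathrm{Rel}_{ab}$ of $\nu_a-\nu_b$.*

Suppose that the loss is a measurable function of $\pi_\theta$, as in the usual identifiable models. Then $\pi\in\mathrm{Rel}_{ab}$ exactly when, for each neighborhood of $\pi$, there is positive prior probability that $\pi_\theta$ lies in it and $L(\theta,a)\ne L(\theta,b)$.

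## 3 Harmonic Functions and Condorcet Criterion

This section concerns three alternatives $a,b,c$. Associate the orders $abc$, $bca$, $cab$ with the unit vectors $e_1,e_2,e_3$, and their reverses with $-e_1,-e_2,-e_3$. A vector $n\in\mathbb Z^6$ of vote counts then gives a point $x=x(n)\in\mathbb Z^3$, with *cyclic margins*
$$w(a,b)=x_1-x_2+x_3,\qquad w(b,c)=x_1+x_2-x_3,\qquad w(c,a)=-x_1+x_2+x_3.$$
We write $|x|$ for the $\ell_1$ norm and $\sigma(x)=x_1+x_2+x_3$.

For an alternative $i$, let $W_i(s)\subset\mathbb R^3$ be the set where $i$ beats both others by at least $s$, and $D_i(s)$ the set where it loses to both by at least $s$. Let $U(s)=\bigcup_iW_i(s)$. Each coordinate $x_j$ is the average of two cyclic margins, and any two cyclic margins share an alternative. Hence, for $s>0$,
$$\max_jx_j\ge s\ \text{ and }\ \min_jx_j\le-s\quad\Longrightarrow\quad x\in U(s)\cup\bigcup_iD_i(s).\tag{1}$$

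Let $H=\{v\in\mathbb R^{\{a,b,c\}}:v_a+v_b+v_c=0\}$, with the maximum norm. An $H$-valued function $G$ is *$K$-Condorcet* if $G_i$ is a largest component of $G$ on $W_i(K)$, for each $i$. In that case $0\le G_i\le\|G\|\le2G_i$ on $W_i(K)$.

Let $\tau$ be a distribution on the six orders that gives probability $\tau_j^\pm>0$ to $\pm e_j$. Its *bias* is $t(\tau)=\max_j|\ln(\tau_j^+/\tau_j^-)|$. Put
$$\Delta_\tau G(x)=\sum_j\big(\tau_j^+G(x+e_j)+\tau_j^-G(x-e_j)\big)-G(x).$$
We call $G$ *$\tau$-harmonic* if $\Delta_\tau G=0$. Likewise, a function $f$ on $\mathbb Z^6$ is $\tau$-harmonic if $f(n)=\sum_V\tau(V)f(n+V)$, and the $K$-Condorcet property of $f$ refers to $x(n)$.

**Theorem 1.** *For every $\kappa>0$ there is $\beta_0(\kappa)>0$ with the following property. If all probabilities of $\tau$ are at least $\kappa$, and there is a nonzero $\tau$-harmonic $K$-Condorcet function $G:\mathbb Z^3\to H$, then $t(\tau)\ge\beta_0(\kappa)/K$.*

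**Proof:** We will show that counterexamples converge, after rescaling, to a nonzero polynomial. The first lemma excludes such a polynomial. The next three control growth where there is no Condorcet winner. Constants $C$ depend only on $\kappa$.

**Lemma 1.** *Let $q_1,q_2,q_3>0$ sum to one. If a polynomial map $g:\mathbb R^3\to H$ is $0$-Condorcet and $\sum_jq_j\partial_j^2g=0$, then $g=0$.*

**Proof:** Relabel the alternatives cyclically so that $q_2\le\frac13$. Use the coordinates $y=w(c,b)$, $z=w(c,a)$, $v=w(a,b)$.

The polynomial $h=g_c-g_b$ vanishes on $W_b(0)\cap W_c(0)$, hence on the whole plane $y=0$. Similarly $g_c=g_a$ on the plane $z=0$. If $z=0$ and $v>0$, the point lies in $W_a(0)$, so $h=g_a-g_b\ge0$ for both signs of $y$. Therefore $h$, $\partial_yh$, and $\partial_zh$ vanish at $y=z=0$ for $v>0$, and hence for all $v$.

Suppose $h\ne0$, and let $h_k$ be its part of lowest degree $k$ in $(y,z)$. We have shown $k\ge2$. The terms of degree $k-2$ in the differential equation give
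$$(\partial_y^2+2\rho\,\partial_y\partial_z+\partial_z^2)h_k=0,\qquad\rho=q_1-q_2+q_3\in(0,1).$$
Fix $v$ with $h_k\not\equiv0$. Since $h\ge0$ on the quadrant $y,z\ge0$, so is $h_k$.

A linear change of variables turns the operator into the Laplacian, and the quadrant into a sector of angle $\arccos(-\rho)>90^\circ$. A nonzero homogeneous harmonic polynomial of degree $k$ changes sign every $180^\circ/k\le90^\circ$. This is a contradiction, so $g_c=g_b$. Exchanging the roles of $a$ and $b$ gives $g_c=g_a$. □

Let $O^\pm=\{x\in\mathbb Z^3:\pm x_j\ge-10K\text{ for all }j\}$. Consider Laurent polynomials in six variables $Z_V$, and let $\equiv$ denote congruence modulo $1-\sum_VZ_V$. If $f$ is $\tau$-harmonic on $\mathbb Z^6$, the linear map $Z^n\mapsto\tau^nf(n)$ turns congruences into identities. Each such identity uses harmonicity at finitely many points.

**Lemma 2.** *If $x(n)\notin O^+\cup O^-$, then $Z^n$ is congruent to a linear combination of monomials $Z^{n'}$ with $x(n')\in U(2K)$ and $|n'-n|\le8K$. The coefficients are bounded in terms of $K$.*

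**Proof:** Assume $x(n)\notin U(2K)$. By (1) we may suppose that $x(n)\in D_c(10K)$, and then $|w(a,b)|<2K$.

The probability of at least $4K$ successes in $8K-1$ trials with success probability $y$ has the form $y^{4K}q(y)$ with $\deg q<4K$. So
$$y^{4K}q(y)+(1-y)^{4K}q(1-y)=1.$$
Let $y$ be the sum of the variables with $a\succ b$, and replace $1-y$ by the sum of the other three. Multiply by $Z^n$. Each resulting monomial adds between $4K$ and $8K$ votes that agree on $a$ versus $b$, so it lands in $W_a(2K)$ or $W_b(2K)$. □

For $u:\mathbb Z^3\to\mathbb C$, let $\hat u=\sum_xu(x)X^x$. Then $\widehat{\Delta_\tau u}=J\hat u$, where
$$J=\sum_jJ_j(X_j),\qquad J_j(X)=\tau_j^+(X^{-1}-1)+\tau_j^-(X-1).$$
Say that $u$ has *rate at most $\delta$* if $u(x)=O(e^{\delta'|x|})$ for every $\delta'>\delta$. Let $\psi(x)=x_1+x_2+2x_3$.

**Lemma 3.** *Let $\delta\ge t(\tau)$. If $u$ is supported in a translate of $\mathbb N^3$ and $\Delta_\tau u$ has rate at most $\delta$, then so does $u$.*

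**Proof:** Assume that the support lies in $\mathbb N^3$, and put $\tilde J=X_1X_2X_3J$. The power series $h=\tilde J\hat u$ converges in the polydisc $\Omega=\{|X_j|<e^{-\delta}\}$.

The value $u(x)$ is a fixed linear combination of $\Delta_\tau u(x-e_3)$ and of values of $u$ at six points with smaller $\psi$. By induction $u$ grows at most exponentially. Thus $\hat u$ converges near $0$, and $h$ vanishes at the zeros of $\tilde J$ near $0$.

We have $e^{-\delta}\le\min(1,\tau_j^+/\tau_j^-)$. So the Joukowski map $J_j$ sends $0<|X|<e^{-\delta}$ biholomorphically onto the complement of a filled ellipse, possibly degenerate. The ellipse contains $0$, because the zeros of $J_j$ are $1$ and $\tau_j^+/\tau_j^-$. By convexity, its complement is preserved by dilations with factor $s\ge1$.

Let $X\in\Omega$ be a zero of $\tilde J$ with nonzero coordinates. Then
$$X_j(s)=J_j^{-1}\big(sJ_j(X_j)\big),\qquad s\ge1,$$
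is a real-analytic curve of zeros in $\Omega$ that tends to $0$. The function $h$ vanishes on it for large $s$, hence also at $s=1$.

At every such zero $\partial_3\tilde J\ne0$. Also, $\tilde J\ne0$ wherever exactly one coordinate vanishes. So $h/\tilde J$ is holomorphic on $\Omega$ off the coordinate axes. These have codimension two and are removable. Hence $\hat u$ converges on $\Omega$, and Cauchy's estimates finish the proof. □

**Lemma 4.** *If $0<\delta\le1$ and $ue^{-\delta\sigma+\delta|x|/8}$ is summable, then*
$$\|ue^{-\delta\sigma}\|_{\ell^2}\le C\delta^{-2}\,\|(\Delta_\tau u)e^{-\delta\sigma+\delta|x|/8}\|_{\ell^2}.$$

**Proof:** Fix $X_1,X_2$ of modulus $e^{-\delta}$. Then $X_3J$ is quadratic in $X_3$, with leading coefficient at least $\kappa$. Choose radii $r_-\in[e^{-9\delta/8},e^{-\delta}]$ and $r_+\in[e^{-\delta},e^{-7\delta/8}]$ at distance at least $\delta/C$ from the moduli of both roots. On these two circles $|J|\ge\delta^2/C$.

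Let $I(h,r)$ be the mean of $|h|^2$ over $|X_3|=r$. By Parseval's identity, $I(h,r)\le I(h,r')+I(h,r'')$ when $r'\le r\le r''$. Thus
$$I(\hat u,e^{-\delta})\le I(\hat u,r_-)+I(\hat u,r_+)\le C\delta^{-4}\big(I(J\hat u,e^{-9\delta/8})+I(J\hat u,e^{-7\delta/8})\big).$$
Integrate over $X_1,X_2$ and apply Parseval's identity again. □

We also use two standard estimates. Let $h$ be a real $\tau$-harmonic function, and let $r\ge1$ satisfy $r\,t(\tau)\le1$.

- **(H)** If $h\ge0$ within distance $2r$ of $x$, then its values within distance $r$ of $x$ differ by a factor of at most $C$.
- **(E)** The quantity $|h(x)|+r|h(x\pm e_j)-h(x)|$ is at most $C$ times the root mean square of $h$ within distance $2r$ of $x$.

Indeed, $\Delta_\tau$ is the Laplacian for the conductances $\tau_j^+\prod_l(\tau_l^+/\tau_l^-)^{y_l}$ on the edges $\{y,y+e_j\}$, and these are comparable on such a ball. So the Harnack, Caccioppoli, and Moser inequalities for uniformly elliptic conductances apply [7]. For the second term in (E), note that differences of $h$ are harmonic too.

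Now suppose that the theorem fails. Then there is a sequence of counterexamples $(\tau,K,G)$ with $Kt(\tau)\to0$. The $K$-Condorcet property survives an increase of $K$. So we may arrange that $K\to\infty$, and choose positive numbers $t\ge t(\tau)$ with $tK\to0$. All statements below concern sufficiently late terms of the sequence.

*Step 1: points with a Condorcet winner.* Let $M_0=\max_{|x|\le2K}\|G(x)\|$. For $y\in W_a(2K)$, follow the polygonal path
$$y\ \to\ y+4|y|e_1\ \to\ 4|y|e_1\ \to\ 2Ke_1.$$
Adding $e_1$ raises both margins of $a$ by one. Cover the path by balls whose radii are proportional to the smaller of $1/t$ and the distance to the complement of $W_a(K)$. This takes $O(1+\ln(1+|y|/K)+t|y|)$ balls, and (H) applies to $G_a$ on each. The same argument works for $b$ and $c$. So there is a constant $A\ge1$ such that
$$\|G(y)\|\le CM_0\,\omega(x)\quad\text{if }y\in U(2K),\ |y|\le2|x|,\qquad\text{where }\omega(x)=(1+|x|/K)^Ae^{At|x|}.\tag{2}$$

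*Step 2: a non-uniform global bound.* By (2) and Lemma 2, $\|G\|/\omega$ is bounded outside $O^+\cup O^-$. This bound may depend on the term of the sequence.

Let $u=G\mathbf 1_{O^+}$. Since $\Delta_\tau u=-\Delta_\tau(G-u)$, every nonzero value of $\Delta_\tau u$ is a combination of nearby values of $G$ at points outside $O^+$ and within distance two of it. Only finitely many such points lie in $O^-$. So $\Delta_\tau u$ has rate at most $At$, and by Lemma 3 so does $u$. Reflecting $x\mapsto-x$ handles $O^-$. Hence $G$ has rate at most $At$.

*Step 3: a uniform bound.* Let
$$E=\{x\in\mathbb Z^3:|\sigma(x)|\le|x|/2+8K\},\qquad M=\sup_E\|G\|/\omega.$$
The set $E$ meets $O^+\cup O^-$ in finitely many points, so $M<\infty$. We claim that
$$\|G(x)\|\le CM(\delta K)^{-A-4}e^{\delta|x|}\qquad\text{for all }x\text{ and all }\delta\in[32At,1/K].\tag{3}$$
On $E$ this follows from the definition of $M$.

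Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\chi(x)=\chi_0\left(\frac{\sigma(x)-\frac12\sqrt{K^2+x_1^2+x_2^2+x_3^2}}{K}\right),\qquad u=\chi G.$$
The first and second derivatives of $\chi$ are $O(K^{-1})$ and $O(K^{-2})$. As $t\le1/K$, we get $|\Delta_\tau\chi|\le CK^{-2}$. On the support of $\chi$ we have $\sigma\ge|x|/4$.

If $\Delta_\tau u(x)\ne0$, then $\chi$ is not constant on $x$ and its neighbors, so the ball of radius $2K$ about $x$ lies in $E$. The product rule and (E) give $\|\Delta_\tau u\|\le CK^{-2}M\omega$. By Step 2, Lemma 4 applies, and it yields
$$\|ue^{-\delta\sigma}\|_{\ell^2}\le CM(\delta K)^{-2}\|\omega e^{-\delta|x|/8}\|_{\ell^2}\le CM(\delta K)^{-A-2}\delta^{-3/2}.$$
If $x\notin E$ and $\sigma(x)>0$, then $u=G$ within distance $2K$ of $x$. By (E), $\|G(x)\|\le CK^{-3/2}e^{\delta|x|}\|ue^{-\delta\sigma}\|_{\ell^2}$, which gives (3). The case $\sigma(x)<0$ follows by reflection.

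*Step 4: $M$ is controlled near the origin.* Let $x\in E$ with $|x|\ge80K$, and put $r=|x|/20$. One coordinate of $x$ is at least $2r$ and another is at most $-2r$. If $x\in U(2K)$, then (2) applies. Otherwise, by (1), we may suppose that $x\in D_c(2r)$ and $|w_x(a,b)|<2K$.

Consider the finite set $S=\{y:|y-x|<r,\ |w_y(a,b)|<2K\}$ and the function
$$\Psi(y)=\cos\Big(\frac{w_y(a,b)}{2K}\Big)\,\Gamma(y),\qquad\Gamma(y)=\sum_j\cosh\frac{\lambda(y_j-x_j)}K.$$
The cosine exceeds $\frac12$ on $S$ and on its outer boundary. Taylor's formula gives, on $S$,
$$\Delta_\tau\Psi\le K^{-2}\Gamma\cdot\Big(-\tfrac1{16}+O(\lambda+tK+1/K)\Big).$$
This is negative for a small constant $\lambda\in(0,1)$.

Each outer boundary point of $S$ either lies in $U(2K)$ or has $\Psi\ge\frac14e^{\lambda r/(3K)}$. The maximum principle and (2) give
$$\|G(x)\|\le CM_0\,\omega(x)+Ce^{-\lambda|x|/(60K)}\max_{|y|\le2|x|}\|G(y)\|.$$
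By (3) with $\delta=\lambda/(240K)$, the last term is at most $CMe^{-\lambda|x|/(120K)}$. This is at most $M/2$ when $|x|\ge R_0K$, for a constant $R_0\ge80$. Since $M$ is finite, we conclude that
$$M\le CM_1,\qquad\text{where }M_1=\max_{|x|\le R_0K}\|G(x)\|.$$

*Step 5: the limit.* Since $G\ne0$, (3) shows that $M_1>0$. Normalize $M_1=1$. By (3) and (E), the functions $x\mapsto G(Kx)$ on $K^{-1}\mathbb Z^3$ are locally uniformly bounded and Lipschitz. Along a subsequence they converge locally uniformly to a nonzero $1$-Condorcet function $g:\mathbb R^3\to H$, and $\tau_j^\pm\to q_j/2>0$.

Because $tK\to0$, summation by parts against test functions gives $\sum_jq_j\partial_j^2g=0$. By (3), $\|g(x)\|\le Cs^{-A-4}e^{s|x|}$ for every $s\in(0,1]$. Taking $s=1/(1+|x|)$ shows that $g$ has polynomial growth. It is therefore a polynomial.

The homogeneous part of $g$ of top degree $d$ equals $\lim_{s\to\infty}s^{-d}g(sx)$. It is nonzero, is $0$-Condorcet, and solves the same equation. This contradicts Lemma 1. □

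## 4 General Results on Satisfaction of Condorcet Criterion

**Theorem 2.** *For every $\kappa>0$ there is $\beta(\kappa)>0$ such that the following holds for all $m\ge3$, all $K\ge1$, and all frameworks whose BE is $K$-Condorcet. Let $p\in\Pi$ have full support, let $a,b,c$ be distinct weak Condorcet winners of $p$, and let $p$ give each of their six relative orders probability at least $\kappa$. Then*
$$\mathrm{KL}(p\|\pi)\ge\frac{\beta(\kappa)}{K^2}\qquad\text{for every }\pi\in\mathrm{Rel}_{ab}.$$

**Proof:** Rescaled expected losses are harmonic in the vote counts. They depend on more than the margins, however, and they may involve cancellation. The next two lemmas connect them to Theorem 1.

**Lemma 5.** *Every monomial $Z^n$ is congruent to a linear combination of monomials $Z^{n'}$ with $x(n')\in U(2K)$.*

**Proof:** We may work over $\mathbb C$ and take real parts at the end. Write $X_j$ for the variable of $e_j$, and $s_j/X_j$ for the variable of $-e_j$. The Laurent ring is then $\mathcal S[X_1^{\pm1},X_2^{\pm1},X_3^{\pm1}]$, where $\mathcal S=\mathbb C[s_1^{\pm1},s_2^{\pm1},s_3^{\pm1}]$. Congruence is modulo
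$$\Lambda=\sum_j(X_j+s_j/X_j)-1.$$
Let $\mathcal N$ be the quotient of this ring, as an $\mathcal S$-module, by the multiples of $\Lambda$ and by the $X^x$ with $x\in U(2K)$. We must show that $\mathcal N=0$. By Lemma 2, $X^x=0$ in $\mathcal N$ for $x\notin O^+\cup O^-$.

The relation $X^{x-e_3}\Lambda=0$ expresses $X^x$ through monomials within distance two of $x$ that have smaller $\psi$. The function $\psi$ is bounded below on $O^+$. By induction, the monomials of $O^+$ are generated by those within distance two of $O^-$, a finite set. The same holds with $O^+$ and $O^-$ exchanged. So $\mathcal N$ is finitely generated.

Suppose $\mathcal N\ne0$. By Nakayama's lemma and the Nullstellensatz [1], it remains nonzero after the $s_j$ are specialized to some nonzero complex numbers. Take a nonzero linear functional on the specialization, and let $u(x)$ be its value at $X^{-x}$. Then $u\ne0$, $\Lambda\hat u=0$, and $u=u^++u^-$ with $u^\pm$ supported in $O^\pm$. The series $\Lambda\hat u^+=-\Lambda\hat u^-$ is supported near both octants, so it is a Laurent polynomial.

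The specialized $\Lambda$ is irreducible. Indeed, $X_3\Lambda$ is a monic quadratic in $X_3$ with constant term $s_3$. If it factored over $\mathbb C[X_1^{\pm1},X_2^{\pm1}]$, its roots would be units, that is, single terms. But their sum has five terms.

Thus $X_1X_2X_3\Lambda$ is an irreducible polynomial, and it vanishes at $0$. Up to a monomial factor, $\hat u^+$ is a power series equal to a fraction with this denominator. A rational function that is a formal power series is regular at $0$ [1, Chapter 10]. So the denominator cancels, and $u^+$ has finite support. The same holds for $u^-$, after inverting the variables. Now $\Lambda\hat u=0$ forces $u=0$, a contradiction. □

For $z\in\mathbb Z^3$, let $\bar z\in\mathbb Z^6$ consist of $z_j$ copies of each of the orders $\pm e_j$. These vectors form the kernel of $n\mapsto x(n)$. Let $n_a,n_b,n_c$ consist of $2K$ copies of $abc$, $bca$, $cab$, respectively. For an $H$-valued function $f$, define
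$$N_f(z)=\sum_{i\in\{a,b,c\}}f_i(\bar z+n_i).$$
Call $f$ *admissible* on a set if it is $\tau$-harmonic and $K$-Condorcet at every point of the set. The terms of $N_f$ are nonnegative wherever $f$ is admissible.

**Lemma 6.** *Fix $K$ and a positive $\tau$.*

*(i) For each $n\in\mathbb Z^6$ there are a constant $C_n$ and a finite set $Y_n$ such that $\|f(n)\|\le C_n\sum_{z\in Y_n}N_f(z)$ for every $f$ that is admissible on a sufficiently large ball about $0$.*

*(ii) Suppose that no nonzero function on $\mathbb Z^3$ is $\tau$-harmonic and $K$-Condorcet. Then there is $R\ge2K$ such that $N_f(0)\le\frac12\max_{|z|\le R}N_f(z)$ for every $f$ that is admissible on $\{|n|\le3R\}$.*

**Proof:** (i) By Lemma 5 and symmetry, it suffices to treat $x(n)\in W_a(2K)$. Join $2Ke_1$ to $x(n)$ by a lattice path in $W_a(2K)$. This path lifts to a sequence of added votes leading from some $\bar z+n_a$ to $n$. At each point $n'$ on the way, $f_a$ is nonnegative at all successors, so $f_a(n')\ge\tau(V)f_a(n'+V)$. Hence $\|f(n)\|\le2f_a(n)\le C_nN_f(z)$.

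(ii) Otherwise, take counterexamples with $R\to\infty$, normalized so that the maximum is one. By (i), a subsequence converges pointwise to an $f$ that is admissible everywhere, with $0\le N_f\le1$ and $N_f(0)\ge\frac12$. For $0<\delta\le1$, let
$$f^\delta(n)=\frac{\sum_ze^{-\delta|z|}f(n+\bar z)}{\sum_ze^{-\delta|z|}N_f(z)}.$$
Apply (i) to the translates of $f$. It shows that $\sum_ze^{-\delta|z|}\|f(n+\bar z)\|$ is at most $C_n'$ times the denominator, uniformly in $\delta$. So $f^\delta$ is well defined and admissible, with $\|f^\delta(n)\|\le C_n'$ and $N_{f^\delta}(0)=1$.

A unit shift of $z$ changes each weight by a factor $e^{\pm\delta}$. Hence $f^\delta(n+\bar e_j)-f^\delta(n)\to0$ as $\delta\to0$. A pointwise limit of the $f^\delta$ is therefore a nonzero admissible function of $x(n)$ alone, contrary to the assumption. □

We now prove the theorem. Suppose that $\mathrm{KL}(p\|\pi_0)<\beta/K^2$ for some $\pi_0\in\mathrm{Rel}_{ab}$. In particular, $\pi_0$ has full support.

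Mix into $p$ a small amount of a distribution that ranks $a,b,c$ on top in uniformly random order. Then approximate by a rational distribution with the same three ties. This gives a profile $B$ in which $a,b,c$ tie with each other and beat all other alternatives. We can ensure that its empirical distribution $p'$ satisfies $\mathrm{KL}(p'\|\pi_0)<\beta/K^2$ and gives each order of $a,b,c$ probability at least $3\kappa/4$.

Let $\tau[\pi]$ be the distribution of the order of $a,b,c$ under $\pi$. Call $\pi$ *close* if $\mathrm{KL}(p'\|\pi)<\beta/K^2$. The three ties imply that $\tau[p']$ has zero bias. By Pinsker's inequality, we can choose $\beta$, depending only on $\kappa$, so that for every close $\pi$ the distribution $\tau[\pi]$ has probabilities at least $\kappa/2$ and bias less than $\beta_0(\kappa/2)/K$. By Theorem 1, Lemma 6(ii) applies to $\tau[\pi]$ for every close $\pi$.

*Choosing a dominant distribution.* Let $\nu$ be the $H$-valued measure with components $\nu_i-\frac13(\nu_a+\nu_b+\nu_c)$. Its support $\Sigma$ is compact and contains $\pi_0$. Put $s_j(\pi)=\tau[\pi]_j^+\tau[\pi]_j^-$, and define
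$$\Phi(\xi)=\ln\max_{\pi\in\Sigma}\pi(B)s(\pi)^\xi,\qquad\xi\in(0,\infty)^3.$$
This function is finite and convex. Every maximizer satisfies $\pi(B)\ge\pi_0(B)s(\pi_0)^\xi$, so it is close when $\xi$ is small.

Fix such a $\xi$, with $|\xi|<\frac14$, at which $\Phi$ is differentiable. Let $\pi^*$ be a maximizer, let $\tau=\tau[\pi^*]$, and take $R$ from Lemma 6(ii). The difference
$$\mathrm{gap}(\xi')=\Phi(\xi')-\ln\big(\pi^*(B)s(\pi^*)^{\xi'}\big)$$
is nonnegative and vanishes at $\xi$. By differentiability it is $o(|\xi'-\xi|)$. So we can fix $0<\gamma<\min_j\xi_j$ with
$$\eta:=\frac{\gamma\ln2}{2R}-\max_{|\xi'-\xi|\le\gamma}\mathrm{gap}(\xi')>0.$$

*Exponential decay.* Fix a profile $Q$, possibly empty. Let $n_Q\in\mathbb N^6$ count the orders of $a,b,c$ in the reverse of $Q$. For $k\in\mathbb N$ and $n\in\mathbb N^6$, define
$$f_k(n)=\frac1{\pi^*(B)^k\,\tau^n}\int\pi(Q)\,\pi(B)^k\,\tau[\pi]^{n_Q+n}\,d\nu(\pi).$$
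The probabilities in $\tau[\pi]$ sum to one, so $f_k$ is $\tau$-harmonic.

Expanding $\tau[\pi]^{n_Q+n}$ writes the integral as a sum of terms $\int\pi(P)\,d\nu$. In each of these profiles $P$, the margins among $a,b,c$ are those of $x(n)$. Their margins over all other alternatives are at least $k-2|Q|-|n|$. Since the BE is $K$-Condorcet, $f_k$ is $K$-Condorcet on $\{|n|\le k-2|Q|-K\}$.

Consequently, for large $k$, the function $f_k$ is admissible on a ball of any fixed radius about $\bar z$ whenever $|z-k\xi|\le\gamma k$. For such $z$, the definition of $\Phi$ gives $N_{f_k}(z)=O(e^{k\,\mathrm{gap}(z/k)})$. Applying Lemma 6(ii) $\lfloor\gamma k/(2R)\rfloor$ times, we obtain
$$N_{f_k}(z)=O(e^{-\eta k})\qquad\text{for }|z-k\xi|\le\gamma k/2.$$

Fix a rational $\xi'$ with $|\xi'-\xi|<\gamma/2$ and common denominator $\ell$. Put
$$\phi(\pi)=\big(\pi(B)s(\pi)^{\xi'}\big)^\ell,\qquad\rho=e^{\ell(\Phi(\xi')-\eta)}<\max_\Sigma\phi.$$
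Take $k=j\ell$ and $z=k\xi'$, and apply Lemma 6(i) to $f_k(\bar z+\cdot)$ at $-n_Q$. This gives
$$\int\pi(Q)\,\phi(\pi)^j\,d\nu(\pi)=O(\rho^j)\qquad(j\to\infty).\tag{4}$$
The implied constant depends on $Q$, but $\phi$ and $\rho$ do not.

*Conclusion.* A finite signed measure on $[0,1]$ whose moments are $O(\rho^j)$ is supported in $[0,\rho]$. Indeed, its Cauchy transform extends holomorphically to $|\zeta|>\rho$, and Stieltjes inversion applies. Use this for each component of the image of $\pi(Q)\,d\nu(\pi)$ under $\phi$. By (4),
$$\int_{\{\phi>\rho\}}\pi(Q)\,d\nu(\pi)=0\qquad\text{for every }Q.$$
The monomials $\pi(Q)$ span a dense subspace of the continuous functions on $\Pi$. So $\nu$ vanishes on the open set $\{\phi>\rho\}$. This set meets the support $\Sigma$, a contradiction. □

At impartial culture every alternative is a weak Condorcet winner, and $\kappa=\frac16$. Let $\beta^*=\beta(\frac16)$, an absolute constant.

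**Corollary 1.** *If a BE is $K$-Condorcet, then $\mathrm{KL}(\pi_{\rm IC}\|\pi)\ge\beta^*/K^2$ for every $\pi$ that is relevant for some pair. Hence, if $\pi_{\rm IC}$ is relevant for some pair, then for every $K$ there is a profile in which an alternative beats all others by at least $K$ votes and is not elected.*

**Example 1.** Impartial culture is relevant in each of the following frameworks, so none of their BEs is $K$-Condorcet for any $K$.

- The Plackett–Luce and Thurstone models, with any prior of positive density. The loss is $0$ for the strongest alternative and $1$ for the others.
- Mallows' model with unknown dispersion $\varphi\in(0,1)$, with any prior under which $\varphi$ can be arbitrarily close to $1$. The loss is $0$ for the top of the true ranking and $1$ otherwise.
- The model $\Theta=\Pi$, with any prior of full support. The loss is $0$ for the Condorcet winner of the population and $1$ otherwise.

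In the last case, the best guess at the population's Condorcet winner must sometimes overrule the Condorcet winner of the sample.

Xia's pairwise model with his first loss function satisfies Condorcet criterion if and only if $\varphi\le\frac1{m-1}$ [14, Theorem 10]. The next corollary shows that every model has a noise threshold of this kind.

**Corollary 2.** *Suppose that $\pi_\theta(V)\ge\varphi\,\pi_\theta(V')$ for all $\theta,V,V'$, where $\varphi>\varphi_0:=e^{-\beta^*}$. Then no prior and loss function make the BE satisfy Condorcet criterion.*

**Proof:** Every $\pi$ in the closure of the model has $\pi(V)\ge\varphi/m!$, so $\mathrm{KL}(\pi_{\rm IC}\|\pi)<\beta^*$. If the BE satisfied the criterion, Corollary 1 would make all the $\nu_a$ equal. The BE would then always output $\mathcal A$, which violates the criterion. □

These results need electorates of unbounded size.

**Proposition 1.** *For every $N$ and every non-empty open set $O\subseteq\Pi$, there is a finite framework with all $\pi_\theta\in O$ whose BE satisfies Condorcet criterion on all profiles of at most $N$ votes.*

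**Proof:** Take any framework whose BE satisfies the criterion, such as the one in Theorem 3 below. Evaluations at finitely many points of $O$ span the dual of the space of polynomials of degree at most $N$ on $\Pi$. Use these points as parameters, with the uniform prior. Choose the losses so that $\int\pi(P)\,d\nu_a$ is unchanged for all $a$ and all $|P|\le N$. □

## 5 New Bayesian Estimators That Satisfy Condorcet Criterion

We now show that a framework needs to ignore only a neighborhood of the three-way ties.

The *deficit* of $a$ at $\pi$ is $d_\pi(a)=\max_{b\ne a}\pi(b\succ a)-\frac12$. Weak Condorcet winners are the alternatives with deficit at most $0$. When $0<\pi(a\succ b)<1$, the *mirror image* $\pi^{ab}$ is obtained by exchanging the probabilities of the events $a\succ b$ and $b\succ a$, while keeping the conditional distribution on each.

**Definition 3.** *Let $0<\varepsilon<\frac12$. The framework $\mathcal F_\varepsilon$ has parameter space $\Pi$, the uniform prior, and the loss function*
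$$L(\pi,a)=\sum_{b\ne a}\Big(g\big(\pi(b\succ a)\big)+\chi_{ab}(\pi)\big(\pi(b\succ a)-\tfrac12\big)\Big).$$
*Here $g(y)=y$ for $y>\frac12+\varepsilon$, and $g(y)=0$ otherwise. Also, $\chi_{ab}(\pi)=1$ if $\pi^{ab}$ is defined and every alternative other than $a,b$ has deficit above $\varepsilon$ at both $\pi$ and $\pi^{ab}$. Otherwise $\chi_{ab}(\pi)=0$.*

An alternative thus pays for each clear defeat. A narrow defeat counts only in a two-way race.

**Theorem 3.** *The BE of $\mathcal F_\varepsilon$ is anonymous and neutral, and it has the following properties.*

*(i) If $\big(\frac{1+2\varepsilon}{1-2\varepsilon}\big)^K\ge m^2$, then an alternative that beats all others by at least $K$ votes is the unique winner. In particular, this holds when $\varepsilon\ge\frac{\ln m}{2K}$.*

*(ii) If $\pi\notin\mathrm{Rel}_{ab}$, then $d_\pi(a)\le\varepsilon$, $d_\pi(b)\le\varepsilon$, and $d_\pi(c)\le3\varepsilon$ for some third alternative $c$.*

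**Proof:** Anonymity and neutrality follow from the symmetry of the definition.

(i) Fix a profile $P$ with $n$ votes. For any pair $a,b$, put $y=\pi(b\succ a)$ and $w=w_P(b,a)$. The posterior is a Dirichlet distribution. Under it, $y$ is independent of the two conditional distributions, and its density is proportional to
$$\big(y(1-y)\big)^{(n+m!)/2-1}\Big(\frac y{1-y}\Big)^{w/2}.$$
The indicator $\chi_{ab}$ is invariant under mirroring. So the posterior mean of $\chi_{ab}\cdot(y-\frac12)$ is nonnegative if $w\ge0$ and nonpositive if $w\le0$.

For real $|w|\le n$, let $h(w)>0$ be the mean of $g(y)$ under this density. The densities have monotone likelihood ratio, so $h$ is nondecreasing. The densities for $K$ and $-K$ have the same normalizing constant. Therefore
$$h(K)\ge\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^Kh(-K)\ge m^2h(-K).$$

Suppose that $a$ beats all others by at least $K$ votes. Its expected loss is at most $(m-1)h(-K)$. Since $g\ge\frac12$ wherever it is nonzero, the posterior probability that $d_\pi(a)>\varepsilon$ is at most $2(m-1)h(-K)$.

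Let $b\ne a$. Its comparison with $a$ contributes at least $h(K)$ to its expected loss. For $c\notin\{a,b\}$, the event $\chi_{bc}=1$ implies $d_\pi(a)>\varepsilon$, so the comparison with $c$ contributes at least $-(m-1)h(-K)$. The expected loss of $b$ is thus at least
$$\big(m^2-(m-2)(m-1)\big)h(-K)>(m-1)h(-K).$$
The last claim in (i) follows from $\frac{1+2\varepsilon}{1-2\varepsilon}\ge e^{4\varepsilon}$.

(ii) At each $\pi$, the difference $L(\pi,a)-L(\pi,b)$ is given by one of finitely many affine functions of the $\binom m2$ pairwise probabilities. These probabilities are affinely independent on $\Pi$ [10]. The affine function is non-constant whenever
$$d_\pi(a)>\varepsilon,\qquad\text{or}\qquad d_\pi(b)>\varepsilon,\qquad\text{or}\qquad\chi_{ab}(\pi)=1.$$
These conditions define an open set on which the difference is nonzero almost everywhere. This set is therefore contained in $\mathrm{Rel}_{ab}$.

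If $d_\pi(a),d_\pi(b)\le\varepsilon$, then $\pi$ and $\pi^{ab}$ are within total variation distance $2\varepsilon$. If in addition every other alternative has deficit above $3\varepsilon$ at $\pi$, then $\chi_{ab}(\pi)=1$. □

**Theorem 4.** *Let $p\in\Pi$ have full support and let $a\ne b$.*

*(i) There exist $K$ and a framework with a $K$-Condorcet BE and $p\in\mathrm{Rel}_{ab}$ if and only if $p\notin T_{ab}$.*

*(ii) If $p\in T_{ab}$, then the infimum of $\mathrm{KL}(p\|\pi)$, over all frameworks with a $K$-Condorcet BE and all $\pi\in\mathrm{Rel}_{ab}$, is $\Theta(1/K^2)$ as $K\to\infty$.*

**Proof:** Theorem 2 gives the "only if" part of (i) and the lower bound in (ii).

If $p\notin T_{ab}$, then either $a$ or $b$ has positive deficit at $p$, or all other alternatives do. By Theorem 3(ii), $p$ is relevant in $\mathcal F_\varepsilon$ for small $\varepsilon$. By Theorem 3(i), that BE is $K$-Condorcet for large $K$.

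Finally, let $p\in T_{ab}$, let $K\ge4\ln m$, and put $\varepsilon=\frac{\ln m}{2K}$. Obtain $\pi$ from $p$ by raising the probability of $b\succ a$ from $\frac12$ to $\frac12+2\varepsilon$, keeping both conditional distributions. Then $\pi$ is relevant for $a$ and $b$ in $\mathcal F_\varepsilon$, whose BE is $K$-Condorcet, and
$$\mathrm{KL}(p\|\pi)=-\tfrac12\ln(1-16\varepsilon^2)\le\frac{4\ln^2m}{K^2}.\qquad\square$$

## 6 Future Work

The constant $\beta^*$ comes from a compactness argument and is not explicit. What is its best value for three alternatives? At impartial culture our upper and lower bounds differ by a factor of order $\ln^2m$. Must the blind region grow with the number of alternatives? It would also be interesting to identify the ground truths that a BE must ignore in order to satisfy other majoritarian axioms, such as Smith criterion and mutual majority.
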